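\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage[hyperfootnotes=false]{hyperref}

\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rbr}[1]{\left(#1\right)}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dv}{div}

\title[Bessel hitting times and exit times from arbitrary regions]{Bessel hitting times are asymptotically the most concentrated Brownian exit times}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Let $\tau$ be the exit time of Brownian motion from an arbitrary open subset of a complete weighted manifold satisfying $CD(0,\delta)$, for example of $\R^d$ with $\delta=d$. If $\P(\tau<\infty)>1/2$, then both tails of $\tau$ about its median dominate those of the normalised hitting time of the $\delta$-dimensional Bessel process started at $0$, up to rescaling time by $e^{19/\sqrt\delta}$. The lower bounds have the exact large deviation rate, and as $\delta\to\infty$ the Bessel law is extremal uniformly over all quantiles. We also prove that on these manifolds every Dirichlet heat semigroup with a continuous nonnegative potential has $L^1$ norm at most $(|z|/\Re z)^{\delta/2}$ at complex time $z$, which is the exact value for the free semigroup in $\R^d$.
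\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Bessel process, exit times, tails, moments, heat semigroup, Li--Yau inequality. \\
\textbf{MSC 2020 Classification:} 60J65, 60G40, 58J35, 47D06.

\section{Introduction}

Let $Z_t$, $t\ge0$, be the squared Bessel process of dimension $\delta$ started at $0$,
\[
Z_t=2\int_0^t\sqrt{Z_s}\dd\beta_s+\delta t,
\]
where $\beta$ is a standard Wiener process, and put
\[
\tau_\delta:=\inf\{t\ge0:Z_t=\delta\}.
\]
Then $\E\tau_\delta=1$. For an integer $\delta=d$ this is the time which Brownian motion in $\R^d$ needs to leave the ball of radius $\sqrt d$ from its centre.

We compare $\tau_\delta$ with exit times from arbitrary regions. Throughout, $M$ is a complete connected Riemannian manifold of dimension $d\ge1$ without boundary, with a smooth measure $\mu=e^{-U}\mathrm{vol}$. The symbol $\Delta$ stands for the Laplace--Beltrami operator minus $\nabla U\cdot\nabla$. We assume the condition $CD(0,\delta)$: $\delta\ge d$ and
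\begin{equation}\label{CD}
\mathrm{Ric}+\nabla^2U-\frac{\nabla U\otimes\nabla U}{\delta-d}\ge0,
\end{equation}
where $\delta=d$ means that $U$ is constant and $\mathrm{Ric}\ge0$. The main example is $M=\R^d$, $\delta=d$. Let $X$ be the diffusion generated by $\frac12\Delta$, started at a point $x$ of an open set $D\subseteq M$, and let
\[
\tau:=\inf\{t\ge0:X_t\notin D\}.
\]
No convexity, boundedness or smoothness of $D$ is assumed. If $\P(\tau<\infty)>1/2$, then $m$ denotes the median of $\tau$.

The law of $\tau_\delta$ was found by Ciesielski and Taylor \cite{CT62} for integer $\delta$. Kent \cite{Ken80} showed for all $\delta>0$ that it is a convolution of exponential laws. Bednorz and \L ochowski \cite{BL21} studied its concentration with constants free of the dimension. Their results give, for $\delta\ge1$ and $q\ge2$,
\begin{equation}\label{BL}
\|\tau_\delta-1\|_q\sim\sqrt{q/\delta}+q/\delta,
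\end{equation}
and the upper bound $\exp(-\delta(r-1)^2/(8r))$ for the tails of $\tau_\delta$ at $r$, see \cite[Theorem 2.9, Propositions 2.1 and 3.1]{BL21}. Here and below, $\sim$, $\lesssim$ and $\gtrsim$ hide universal constants. They treated other regions by inclusion between two balls \cite[Corollary 3.4]{BL21}. This locates $\tau$, but it does not tell how much $\tau$ has to fluctuate.

The known results for general $D$ concern mostly the ends of the distribution. The probabilities of very fast exits and very long stays were compared in \cite{BBM22}. Vogt \cite{Vog19} proved in $\R^d$ that $\lambda(D)\E\tau\le d/8+O(\sqrt d)$, where $\lambda(D)$ is the bottom of the Dirichlet spectrum of $-\frac12\Delta$. The constant $1/8$ is that of the ball. Higher moments were treated in \cite{BMW23}, and manifolds with $\mathrm{Ric}\ge0$, with a non-sharp constant, in \cite{vdB17}. Nonconcentration of hitting times has also been studied for random walks on graphs \cite{NPZ17, Chi26}, where the bounds depend on the size of the graph.

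We show that the concentration of $\tau_\delta$ is, asymptotically, the strongest which any region can have, on both sides and at every scale. Define
\begin{equation}\label{I}
I(r):=\begin{cases}\frac12\rbr{\frac1r-1+\ln r}&\text{if }0<r\le2,\\[2pt]
\frac r8-\frac{1-\ln2}{2}&\text{if }r\ge2,\end{cases}
\qquad \gamma:=e^{19/\sqrt\delta}.
\end{equation}
For all $M$, $D$, $x$ as above with $\P(\tau<\infty)>1/2$ we prove that
\begin{align}
\P(\tau>rm)&\ge e^{-\delta I(\gamma r)}\ge\P(\tau_\delta\ge\gamma r)&&\text{for }r\ge1,\label{main1}\\
\P(\tau\le rm)&\ge e^{-\delta I(r/\gamma)}\ge\P(\tau_\delta\le r/\gamma)&&\text{for }0<r\le1.\label{main2}
\end{align}
The function $I$ is optimal at every point (Corollary \ref{cor:ldp}). Together with a sharp bound for the density of $\tau$, these inequalities give a uniform comparison of the quantile functions $Q$ of $\tau$ and $Q_\delta$ of $\tau_\delta$. For every $\varepsilon>0$ and all $\delta\ge\delta_0(\varepsilon)$,
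\begin{equation}\label{main3}
\left|\ln\frac{Q(\alpha)}{Q(1/2)}\right|\ge(1-\varepsilon)\left|\ln\frac{Q_\delta(\alpha)}{Q_\delta(1/2)}\right|\quad\text{for all }\alpha\in(0,1)
\end{equation}
(Theorem \ref{thm:quant}). Moreover, in every dimension the right side of \eqref{BL} is, up to a universal constant, a lower bound for the central moments of $\tau/\E\tau$ whenever $\E\tau<\infty$ (Theorem \ref{thm:mom}).

Our second result is an exact comparison at complex times. Let $H=-\frac12\Delta+V$, where $V\ge0$ is continuous on $D$ and Dirichlet conditions are imposed. We prove that
\begin{equation}\label{main4}
\|e^{-zH}\|_{L^1\to L^1}\le\rbr{\frac{|z|}{\Re z}}^{\delta/2}\quad\text{for }\Re z>0,
\end{equation}
with equality for the free semigroup in $\R^d$. At real times \eqref{main4} is immediate, since killing decreases the kernel. This argument is not available at complex times. Analyticity on $L^1$ under Gaussian bounds goes back to Ouhabaz \cite{Ouh95} and Davies \cite{Dav95}. Carron, Coulhon and Ouhabaz \cite{CCO02} obtained $L^q$ bounds with an arbitrarily small loss in the exponent, and Blunck \cite{Blu07} removed the loss, see the account in \cite{CDLY20}. Those results cover more operators, but contain an unspecified constant depending on the dimension. It is the constant $1$ in \eqref{main4} that makes $\P(\tau>t)$ vary slowly on the scale $\delta^{-1/2}$ of $\ln t$.

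The proofs use some known ideas. Monotonicity of weighted $L^2$ norms is the method of Grigor'yan \cite{Gri94}. We use it along a curve in the complex plane, with the heat kernel itself in the weight. The forward and backward entropy identities for a conditioned diffusion come from F\"ollmer \cite{Fol86}, and the description of such a diffusion by its flow of marginals is standard for Schr\"odinger bridges \cite{CGP16}. A time change with the cost $\int(1-\sigma')^2/\sigma$ appears in Wang's log-Harnack inequality \cite[Theorem 1.1(6)]{Wan11} for the semigroup without killing. The observation which leads to \eqref{main1} is that the marginals of the conditioned process stay in $D$ at whatever speed we run through them.

The paper is arranged as follows. Section \ref{sec:heat} contains the heat kernel estimates, including \eqref{main4}. Section \ref{sec:right} deals with right tails: first of $\tau_\delta$, by exponential martingales, and then of $\tau$, by a time change. It closes with the estimates of moments. Section \ref{sec:left} deals with left tails in the same order, and then with the density of $\tau$. Its last subsection contains the applications to quantiles and to Brownian motion in $\R^d$.

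\section{Estimates of heat kernels}\label{sec:heat}

\subsection{Notation and regular regions}\label{sub:not}

Integrals over subsets of $M$ are taken with respect to $\mu$, and $\dv$ is the divergence for $\mu$. Let $p_t$ be the density of $X_t$, and put
\[
g_t:=\nabla\ln p_t,\qquad G_t:=t\,\partial_t\ln p_t=\tfrac t2\rbr{\Delta\ln p_t+|g_t|^2}.
\]
We use \eqref{CD} only through two facts: $X$ does not explode, and the Li--Yau inequality
\begin{equation}\label{LY}
\Delta\ln p_t\ge-\delta/t
\end{equation}
holds. See \cite{LY86}, and \cite{BL06, BGL14} for weighted manifolds. We write
\[
S(t)=\P(\tau>t),\quad F(t)=1-S(t),\quad L(t)=-\ln S(t),\quad\Lambda(t)=-\ln F(t).
\]

Only the component of $x$ matters, so we assume that $D$ is connected. We call $D$ \emph{regular} if it is relatively compact and has a smooth, possibly empty, boundary. Every $D$ is an increasing union of regular regions $D_n\ni x$ with $\overline{D_n}\subseteq D$. The path $X([0,t])$ is compact, so the corresponding functions $S_n(t)$ increase to $S(t)$. Therefore it will suffice to prove our tail estimates for regular regions. For these estimates the case $\partial D=\emptyset$, where $S\equiv1$, is trivial and will be omitted.

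If $D$ is regular and $\psi\ge0$ is smooth on $\overline D$ and vanishes on $\partial D$, then \eqref{LY} gives
\begin{equation}\label{LYint}
\int_D\nabla\psi\cdot g_t=-\int_D\psi\,\Delta\ln p_t\le\frac\delta t\int_D\psi .
\end{equation}

\subsection{Weighted energy technique and a bound at complex times}

Let $V\ge0$ be continuous on $D$, and let $H$ be the Friedrichs extension of $-\frac12\Delta+V$ from $C_c^\infty(D)$. Denote by $u_t$ the kernel of $e^{-tH}$ with one variable fixed at $x$. Then $0\le u_t\le p_t$. For $\Re z>0$ put $u_z=e^{-(z-t)H}u_t$, with any $0<t<\Re z$. This is a holomorphic function of $z$ with values in $L^2(D)$.

\begin{theorem}\label{thm:complex}
For every $T>0$ and every complex $z$ with $|z-T|<T$,
\begin{equation}\label{chi}
\int_D\frac{|u_z|^2}{p_T}\le\rbr{1-\left|1-\frac zT\right|^2}^{-\delta/2}.
\end{equation}
Consequently, for $\Re z>0$ and $1\le q\le\infty$,
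\begin{equation}\label{Lq}
\int_D|u_z|\le\rbr{\frac{|z|}{\Re z}}^{\delta/2},\qquad
\|e^{-zH}\|_{L^q\to L^q}\le\rbr{\frac{|z|}{\Re z}}^{\delta|1/2-1/q|}.
\end{equation}
If $D=M=\R^d$, $\delta=d$ and $V=0$, then equality holds in \eqref{chi} and, for $q\in\{1,\infty\}$, in \eqref{Lq}.
\end{theorem}

\begin{proof}
First let $D$ be regular and $V$ smooth on $\overline D$. Then $u_z$ is smooth on $\overline D$, jointly with $z$, and vanishes on $\partial D$. The case $z=T$ follows from $u_T\le p_T$. Every other pair $(T,z)$ lies on one of the curves
\[
T(r)=\frac{Ar}{1-r^2},\qquad z(r)=T(r)(1-\zeta),\qquad\zeta=r\omega,\quad0\le r<1,
\]
where $A>0$ and $|\omega|=1$ are fixed. With $\kappa=A/(1-r^2)^2$ we have $T'=\kappa(1+r^2)$ and $z'=\kappa(1+r^2-2\zeta)$. Hence
\[
\Re z'=\kappa|1-\zeta|^2,\qquad T'-z'=2\kappa\zeta .
\]
Fix $\varepsilon>0$ and write $u=u_{z(r)+\varepsilon}$, $P=p_{T(r)+\varepsilon}$, $g=\nabla\ln P$ and $R=u/P$. Let $N(r)=\int_D|R|^2P$, so that $N(0)\le1$. Integrating by parts and dropping the term with $V$, we get
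\begin{align*}
N'&=\Re\Big(z'\int_D\overline R\,(\Delta u-2Vu)\Big)-\frac{T'}2\int_D|R|^2\Delta P\\
&\le-(\Re z')\int_D|\nabla R|^2P+\Re\Big((T'-z')\int_DR\,\nabla\overline R\cdot g\,P\Big)\\
&=\kappa\int_D\Big(-|1-\zeta|^2|\nabla R|^2+2\Re\big(\zeta R\,\nabla\overline R\cdot g\big)\Big)P .
\end{align*}
The last bracket equals
\[
-\big|(1-\zeta)\nabla R-\zeta Rg\big|^2+r^2\Big(2\Re\big(R\,\nabla\overline R\cdot g\big)+|R|^2|g|^2\Big).
\]
So by \eqref{LYint},
\[
N'\le\kappa r^2\int_D\nabla\big(|R|^2P\big)\cdot g\le\frac{\kappa r^2\delta}{T(r)}N=\frac{\delta r}{1-r^2}N .
\]
Thus $N(r)\le(1-r^2)^{-\delta/2}$, and \eqref{chi} follows as $\varepsilon\to0$.

In general, take regular $D_n\uparrow D$ and smooth $V_n$ with $V+2^{-n}\le V_n\le V+2^{1-n}$ on $\overline{D_n}$. By the Feynman--Kac formula the corresponding kernels $u^{(n)}_t$ increase to $u_t$ for real $t$. Also $\|u^{(n)}_z\|_2\le\|p_{\Re z}\|_2$. By Vitali's theorem $u^{(n)}_z\to u_z$ in $L^2$ for all $z$, and Fatou's lemma gives \eqref{chi}.

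For $T=|z|^2/\Re z$ we have $1-|1-z/T|^2=(\Re z/|z|)^2$. The first bound in \eqref{Lq} now follows from the Schwarz inequality and $\int p_T=1$. Since $x$ is arbitrary, it gives the second one for $q=\infty$. The other $q$ follow by duality and by interpolation with $q=2$. In $\R^d$ we have $u_z(y)=(2\pi z)^{-d/2}e^{-|y-x|^2/(2z)}$, and the equalities are Gaussian integrals.
\end{proof}

From now on $V=0$, so that $S(t)=\int_Du_t$.

\begin{corollary}\label{cor:an}
The function $S$ extends holomorphically to $\Re z>0$, and $S_n\to S$ there locally uniformly. For $t>0$ and $k=1,2,\ldots$,
\[
t^k\big|S^{(k)}(t)\big|\le k!\,\Big(e+\frac{e\delta}{2k}\Big)^{k/2}.
\]
\end{corollary}

\begin{proof}
The functions $S_n$ are holomorphic and, by \eqref{Lq}, locally uniformly bounded, so Vitali's theorem applies. By \eqref{chi}, $|S(t(1-\zeta))|\le(1-|\zeta|^2)^{-\delta/4}$. Now use Cauchy's estimate on the circle $|\zeta|^2=2k/(2k+\delta)$.
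\end{proof}

In particular $\tau$ has a density $f=-S'$ on $(0,\infty)$, and $F$ is strictly increasing unless $F\equiv0$.

\subsection{Exponential moments}

The same technique at real times gives an auxiliary estimate. Its first step is an analogue, for R\'enyi divergences, of the entropy inequalities in \cite{Wan11}.

\begin{lemma}\label{lem:mgf}
For $t>0$,
\begin{align}
\int_Me^{\kappa G_t}p_t&\le\big(e^\kappa(1-\kappa)\big)^{-\delta/2}&&\text{if }\kappa<1,\label{mgfG}\\
\int_Me^{\kappa t|g_t|^2/2}p_t&\le(1-\kappa)^{-\delta/2}&&\text{if }0\le\kappa<1.\label{mgfg}
\end{align}
Moreover, $t|g_t|^2\le\delta+2G_t$ and $\int_MG_t^2p_t\le\delta/2$.
\end{lemma}

\begin{proof}
Let $n\ge1$ be an integer and $k=n+1$. We claim that for $-1<\xi<1/n$, $\xi\ne0$,
\begin{equation}\label{renyi}
\int_M\rbr{p_{(1+\xi)t}/p_t}^{k}p_t\le\big((1+\xi)^n(1-n\xi)\big)^{-\delta/2}.
\end{equation}
Let $\eta$ run from $0$ to $\xi$ and put $z=A\eta/(1-n\eta)$, $T=z/(1+\eta)$. Choose $A$, of the same sign as $\xi$, so that $T=t$ at $\eta=\xi$. Then $z$ increases from $0$, and we take it as the parameter. With $c=-\eta/(1+\eta)$,
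\[
\frac{\dd T}{\dd z}=\frac{1+n\eta^2}{(1+\eta)^2}=1+2c+kc^2 .
\]
For a regular $D$ define $R=u_{z+\varepsilon}/P$, $P=p_{T+\varepsilon}$ and $g=\nabla\ln P$ as before, and let $N=\int_DR^kP$. Then $N(0)\le1$ and, by \eqref{LYint},
\begin{align*}
\frac{\dd N}{\dd z}&=-\frac{kn}2\int_DR^{k-2}\Big(|\nabla R|^2-(2c+kc^2)R\,\nabla R\cdot g\Big)P\\
&=-\frac{kn}2\int_DR^{k-2}|\nabla R-cRg|^2P+\frac{knc^2}2\int_D\nabla(R^kP)\cdot g\le\frac{knc^2\delta}{2T}N .
\end{align*}
Since
\[
\frac{knc^2}{T}\frac{\dd z}{\dd\eta}=\frac{kn\eta}{(1+\eta)(1-n\eta)}=-\frac{\dd}{\dd\eta}\ln\big((1+\eta)^n(1-n\eta)\big),
\]
we obtain \eqref{renyi} by integrating and letting first $\varepsilon\to0$ and then $D\uparrow M$.

Now take $\xi=\kappa/n$ and $n\to\infty$. Fatou's lemma gives \eqref{mgfG}. The pointwise bound for $t|g_t|^2$ is \eqref{LY}, and together with \eqref{mgfG} it gives \eqref{mgfg}. Finally, the right side of \eqref{mgfG} is $1+\delta\kappa^2/4+O(\kappa^3)$ near $0$. So $G_t$ has mean $0$ and variance at most $\delta/2$ under $p_t$.
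\end{proof}

\section{Estimates of right tails of exit times}\label{sec:right}

The function $I$ decreases on $(0,1]$ and increases on $[1,\infty)$. Comparing derivatives, we see that
\begin{equation}\label{Ibounds}
\frac{(r-1)^2}{8r}\le I(r)\le\frac{(r-1)^2}{4r}\quad\text{for }r\ge1 .
\end{equation}

\subsection{Exponential martingale technique and an upper bound for $\tau_\delta$}

Recall that $\E e^{-\lambda Z_t}=(1+2\lambda t)^{-\delta/2}$ for $\lambda\ge0$. If $1\le r\le2$, then with $\lambda=(r-1)/(2r)$,
\[
\P(\tau_\delta\ge r)\le\P(Z_r\le\delta)\le e^{\lambda\delta}r^{-\delta/2}=e^{-\delta I(r)}.
\]
By It\^o's formula, the drift of $Y_t=\exp(\delta t/8-Z_t/4)$ equals $(Z_t-\delta)Y_t/8$. So $Y$ is a supermartingale up to the time $\tau_\delta$, and for $r\ge2$,
\[
e^{\delta r/8-\delta/4}\,\P(\tau_\delta\ge r)\le\E(Y_r;\tau_\delta\ge r)\le\E Y_2=e^{\delta/4}2^{-\delta/2}.
\]
We have obtained the following bound.

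\begin{proposition}\label{prop:Bright}
For $r\ge1$, $\P(\tau_\delta\ge r)\le e^{-\delta I(r)}$.
\end{proposition}

\subsection{Time change technique and a lower bound for $\tau$}

\subsubsection{Auxiliary lemmas}\label{sss:aux}

Let $D$ be regular and $s>0$. For $0<\sigma<s$ put
\[
w_\sigma(y)=\P_y(\tau>s-\sigma),\qquad\rho_\sigma=u_\sigma w_\sigma/S(s).
\]
Thus $\rho_\sigma$ is the density of $X_\sigma$ conditioned on $\{\tau>s\}$. Define the vector fields
\[
a_\sigma=\nabla\ln(u_\sigma/p_\sigma),\qquad b_\sigma=\nabla\ln w_\sigma,\qquad h_\sigma=\nabla\ln\rho_\sigma=a_\sigma+b_\sigma+g_\sigma .
\]
Their norms and scalar products are taken in $L^2(\rho_\sigma)$, and we often omit the index $\sigma$. From $\partial_\sigma u=\frac12\Delta u$ and $\partial_\sigma w=-\frac12\Delta w$ we get
\begin{equation}\label{cont}
\partial_\sigma\rho=-\dv\big(\rho\,(b-h/2)\big).
\end{equation}

The functions $u_t$ and $\P_{\cdot}(\tau>t)$ are smooth on $(0,\infty)\times\overline D$. By Hopf's lemma they are bounded above and below by multiples of the distance to $\partial D$, locally uniformly in $t$. Hence $\rho$ vanishes to the second order on $\partial D$, while the logarithmic gradients of these functions have only first order singularities. This justifies the differentiations below and shows that the integrations by parts produce no boundary terms.

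\begin{lemma}\label{lem:time}
Let $t\ge s$ and let $\sigma$ be a $C^1$ map of $[0,t]$ onto $[0,s]$ with $\sigma'>0$. Then
\[
2L(t)\le\int_0^t\Big\|\sigma'(v)\,b_{\sigma(v)}+\frac{1-\sigma'(v)}2\,h_{\sigma(v)}\Big\|^2\dd v,
\]
with equality if $t=s$ and $\sigma(v)=v$.
\end{lemma}

\begin{proof}
Let $W_v(y)=\P_y(\tau>t-v)$ and $c=\nabla\ln W_v$, so that $\partial_v\ln W_v=-\frac12\dv c-\frac12|c|^2$. Denote by $\beta$ the vector field under the norm in the statement. By \eqref{cont},
\[
\frac{\dd}{\dd v}\int_D\rho_{\sigma(v)}\ln W_v=\sigma'\Big\langle b-\frac h2,c\Big\rangle+\frac12\langle h,c\rangle-\frac12\|c\|^2=\langle\beta,c\rangle-\frac12\|c\|^2\le\frac12\|\beta\|^2 .
\]
If $t=s$ and $\sigma(v)=v$, then $\beta=b=c$ and we have equality.

It remains to find the limits at the two ends. As $v\downarrow0$, the functions $w_{\sigma(v)}\ln W_v$ converge uniformly on $\overline D$ to the continuous function $w_0\ln W_0$, and $u_{\sigma(v)}\mu$ converges weakly to the unit mass at $x$. So the integral tends to $\ln W_0(x)=-L(t)$. As $v\uparrow t$, the densities $\rho_{\sigma(v)}$ stay bounded, $\ln W_v\to0$ pointwise, and $|\ln W_v|\le|\ln W_0|\in L^1(D)$. So the integral tends to $0$.
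\end{proof}

\begin{lemma}\label{lem:ab}
With $L=L(s)$,
\begin{equation}\label{ab}
\int_0^s\|b_\sigma\|^2\dd\sigma=2L,\qquad\int_0^s\|a_\sigma\|^2\dd\sigma\le2L,
\end{equation}
and
\begin{equation}\label{h}
\|h_\sigma\|^2\le\frac{\delta+2\sqrt{\delta L}}\sigma+\|a_\sigma+b_\sigma\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first formula is the equality case of Lemma \ref{lem:time}. Next, $\partial_\sigma\ln(u/p)=\frac12\dv a+\frac12|a|^2+g\cdot a$, and therefore
\[
\frac{\dd}{\dd\sigma}\int_D\rho\ln\frac up=\Big\langle b-\frac h2,a\Big\rangle-\frac12\langle h,a\rangle+\frac12\|a\|^2+\langle g,a\rangle=-\frac12\|a\|^2 .
\]
The differentiated integral lies in $[-L,0]$. Indeed, $u\le p$, and by Jensen's inequality
\[
\int_D\rho\ln\frac pu\le\ln\int_D\frac{pw}{S(s)}\le L.
\]
This proves \eqref{ab}.

For \eqref{h}, note that $\langle h,g\rangle=-\int_D\rho\,\Delta\ln p$ and $|g|^2=2G/\sigma-\Delta\ln p$. Hence
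\[
\|h\|^2-\|a+b\|^2=2\langle h,g\rangle-\|g\|^2=-\int_D\rho\,\Delta\ln p-\frac2\sigma\int_D\rho G\le\frac\delta\sigma-\frac2\sigma\int_D\rho G .
\]
We have $\rho\le e^Lp$. So Jensen's inequality and \eqref{mgfG} give, for $\kappa>0$,
\[
-\kappa\int_D\rho G\le L+\frac\delta2\big(\kappa-\ln(1+\kappa)\big)\le L+\frac{\delta\kappa^2}4 .
\]
Optimising over $\kappa$ we get $-\int_D\rho G\le\sqrt{\delta L}$.
\end{proof}

\subsubsection{The choice of the time change}

\begin{theorem}\label{thm:right}
For every open $D\subseteq M$, every $s>0$ and every $r\ge1$,
\begin{equation}\label{right}
\sqrt{L(rs)}\le\sqrt{L(s)}+\Big(\sqrt\delta+9\sqrt{L(s)}\Big)\sqrt{I(r)} .
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $D$ is regular and $r>1$. Condition \eqref{CD} is invariant under rescaling of the metric, so we may also take $s=1$. Put $L=L(1)>0$ and $\varepsilon=\sqrt{L/\delta}$.

Let $\sigma$ be a $C^1$ map of $[0,r]$ onto $[0,1]$ with $0<\theta\le\sigma'\le1$, where $\theta=\min\sigma'$. Set
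\[
J(\sigma)=\int_0^r\frac{(1-\sigma'(v))^2}{8\sigma(v)}\dd v .
\]
By Lemma \ref{lem:ab}, $\int_0^r\sigma'^2\|b\|^2\dd v\le2L$ and $\int_0^1\|a+b\|^2\dd\sigma\le8L$. So Lemma \ref{lem:time}, Minkowski's inequality and \eqref{h} yield
\begin{equation}\label{general}
\sqrt{L(r)}\le\sqrt L+\rbr{\delta(1+2\varepsilon)J(\sigma)+\frac{(1-\theta)^2}{\theta}L}^{1/2}.
\end{equation}

We will mix two time changes. For $r\le2$ let $\sigma_1(v)=v-(r-1)v^2/r^2$. For $r>2$ let $\sigma_1(v)=v-v^2/4$ on $[0,2]$ and $\sigma_1=1$ on $[2,r]$. Direct integration gives $J(\sigma_1)=I(r)$, and
\[
0\le\sigma_1'\le1,\qquad1-\sigma_1'\le2(r-1)/r .
\]
Let $\sigma_2$ be the inverse of the function $\sigma\mapsto\sigma+(r-1)\sigma^2$ on $[0,1]$. Then
\[
1/(2r)\le\sigma_2'\le1,\qquad1-\sigma_2'\le2(r-1)/r .
\]
By Jensen's inequality and \eqref{Ibounds},
\[
J(\sigma_2)=\frac{(r-1)^2}2\int_0^1\frac{\sigma\dd\sigma}{1+2(r-1)\sigma}\le\frac{(r-1)^2}{4r}\le2I(r).
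\]

Take $\sigma=(1-\eta)\sigma_1+\eta\sigma_2$ with $\eta\in(0,1]$. The functional $J$ is convex, so $J(\sigma)\le(1+\eta)I(r)$. Also
\[
\frac{(1-\theta)^2}\theta\le\frac{4(r-1)^2}{r^2}\cdot\frac{2r}\eta\le\frac{64}\eta I(r).
\]
Thus the bracket in \eqref{general} is at most $\delta I(r)\big((1+2\varepsilon)(1+\eta)+64\varepsilon^2/\eta\big)$. Choose $\eta=\min(1,8\varepsilon)$. If $\varepsilon\le1/8$, the last factor equals $1+18\varepsilon+16\varepsilon^2$. If $\varepsilon>1/8$, it equals $2+4\varepsilon+64\varepsilon^2$. In both cases it does not exceed $(1+9\varepsilon)^2$.
\end{proof}

\begin{corollary}\label{cor:right}
If $\P(\tau<\infty)>1/2$, then \eqref{main1} holds.
\end{corollary}

\begin{proof}
Let $j=\sqrt I$ on $(1,\infty)$. We claim that $rj'(r)\ge\max(1/4,j(r)/2)$. For $r\le2$, \eqref{Ibounds} gives $rj'=(r-1)/(4rj)\ge1/(2\sqrt r)\ge1/4$, and $j\le1/2$. For $r\ge2$ we have $rj'=r/(16j)$, and the claim follows from $j^2\le r/8$.

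Hence $22\,rj'\ge1+9j$. Integrating, we get for every $\varepsilon>0$
\[
1+9j(e^{22\varepsilon}r)\ge e^{9\varepsilon}(1+9j(r))\ge1+9\big(\varepsilon+(1+9\varepsilon)j(r)\big).
\]
Take $s=m$ and $\varepsilon=\sqrt{\ln2/\delta}$ in \eqref{right}. It follows that $L(rm)\le\delta I(e^{22\varepsilon}r)\le\delta I(\gamma r)$, because $22\sqrt{\ln2}<19$. The second inequality in \eqref{main1} is Proposition \ref{prop:Bright}.
\end{proof}

Letting $r\to\infty$ in \eqref{right}, we get an upper bound for the right tail. It extends Vogt's estimate \cite{Vog19}, with its sharp leading term, to our manifolds.

\begin{corollary}
If $\lambda=\lambda(D)>0$, then
\[
\P(\tau>s)\le\exp\rbr{-\tfrac1{81}\big(\sqrt{8\lambda s}-\sqrt\delta\big)_+^2}\quad\text{for }s>0,\qquad\lambda\,\E\tau\le\frac\delta8+2\sqrt\delta+11 .
\]
\end{corollary}

\begin{proof}
For a regular $D_n\subseteq D$ we have $L_n(t)/t\to\lambda(D_n)\ge\lambda$, and $I(r)/r\to1/8$. So \eqref{right} gives $\sqrt{8\lambda s}\le\sqrt\delta+9\sqrt{L_n(s)}$, and the first bound follows as $n\to\infty$. It says that $8\lambda\tau$ is stochastically dominated by $(\sqrt\delta+9\sqrt\xi)^2$, where $\xi$ is a standard exponential variable. The mean of this variable is $\delta+9\sqrt{\pi\delta}+81$.
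\end{proof}

\subsection{Universal estimates of central moments}

\begin{theorem}\label{thm:mom}
If $\E\tau<\infty$, then for every $q\ge2$
\[
\|\tau-\E\tau\|_q\gtrsim\Big(\sqrt{q/\delta}+q/\delta\Big)\E\tau\sim\|\tau_\delta-1\|_q\,\E\tau .
\]
\end{theorem}

\begin{proof}
The second relation is \eqref{BL}. Put $C_q=\|\tau-\E\tau\|_q$. Since $|\E\tau-m|\le\E|\tau-m|\le\E|\tau-\E\tau|\le C_q$, we have $\|\tau-m\|_q\le2C_q$.

Let $r=1+\sqrt{q/\delta}+q/\delta$. As $\delta\ge1$, we have $\gamma\lesssim1$ and $\gamma-1\lesssim\delta^{-1/2}\le r-1$. So by \eqref{Ibounds}, $I(\gamma r)\lesssim(r-1)^2/r\le2q/\delta$. Now \eqref{main1} gives
\[
2C_q\ge(r-1)\,m\,S(rm)^{1/q}\gtrsim(r-1)m .
\]
This proves the theorem if $\E\tau\le2m$.

If $\E\tau>2m$, then $C_q\ge\E\tau/2$. This is enough for $q\le4\delta$, and it also gives $\|\tau\|_q\le3C_q$. It remains to show that $\|\tau\|_q\gtrsim Aq/\delta$ for $q>4\delta$, where $A=\E\tau/4$.

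There is $s\ge A$ with $S(s)\ge(A/s)^2$, since otherwise $\E\tau\le2A$. Write $s=Ae^y$, so that $L(s)\le2y$, and now let $r=q/(\delta(1+2y))$. If $r\ge1$, then \eqref{right} gives $L(rs)\lesssim r(\delta+2y)\le q$, and so
\[
\|\tau\|_q\ge rs\,S(rs)^{1/q}\gtrsim\frac{Aq}\delta\cdot\frac{e^y}{1+2y}\gtrsim\frac{Aq}\delta .
\]
If $r<1$, then $\|\tau\|_q\ge se^{-2y/q}\ge Ae^{y/2}\gtrsim A(1+2y)>Aq/\delta$.
\end{proof}

\section{Estimates of left tails and densities of exit times}\label{sec:left}

\subsection{Exponential martingale technique and an upper bound for $\tau_\delta$}

By It\^o's formula, for $\lambda\ge0$ the process
\[
(1+\lambda t)^{-\delta/2}\exp\rbr{\frac{\lambda Z_t}{2(1+\lambda t)}}
\]
is a positive local martingale started at $1$. Let $0<r\le1$ and $\lambda=(1-r)/r^2$, so that $1+\lambda r=1/r$. On the event $\{\tau_\delta\le r\}$ its value at $\tau_\delta$ is at least $r^{\delta/2}e^{\delta(1-r)/(2r)}=e^{\delta I(r)}$. Optional stopping gives the following bound.

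\begin{proposition}\label{prop:Bleft}
For $0<r\le1$, $\P(\tau_\delta\le r)\le e^{-\delta I(r)}$.
\end{proposition}

\subsection{Entropy technique and a lower bound for $\tau$}\label{sub:entropy}

Let $D$ be regular and $t>0$. We use the notation of Subsubsection \ref{sss:aux} with $s=t$. For every $\sigma\in(0,t)$ we have $S(t)=\int_Du_\sigma w_\sigma$. Differentiating in $t$ with $\sigma$ fixed, we obtain
\[
f(t)=\frac12\int_D\nabla u_\sigma\cdot\nabla w_\sigma=\frac{S(t)}2\langle a_\sigma,b_\sigma\rangle+\frac12\int_Du_\sigma\,g_\sigma\cdot\nabla w_\sigma .
\]
Multiply this by $2\sigma/t$ and integrate over $\sigma$. By \eqref{ab},
\begin{equation}\label{virial}
tf(t)\le2S(t)L(t)+\mathcal R(t),\qquad\mathcal R(t):=\frac1t\int_0^t\sigma\int_Du_\sigma\,g_\sigma\cdot\nabla w_\sigma\dd\sigma .
\end{equation}
The first term on the right does not involve the dimension. It is at most $2F(t)$ and at most $2/e$. We will estimate $\mathcal R$ in two ways.

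Define $y(t)>1$ by
\[
\Lambda(t)=\delta I(1/y(t))=\frac\delta2\big(y(t)-1-\ln y(t)\big).
\]

\begin{lemma}\label{lem:R}
$\mathcal R(t)\le\frac\delta2\,(y(t)-1)F(t)$.
\end{lemma}

\begin{proof}
Write $F$, $\Lambda$, $y$ for the values at $t$. Put $k_\sigma=1-w_\sigma$. This function is positive on $\overline D$ and equals $1$ on $\partial D$. The martingale $K_\sigma=\P(\tau\le t\mid\mathcal F_\sigma)$ equals $k_\sigma(X_\sigma)$ on $\{\tau>\sigma\}$ and $1$ elsewhere. Consider the entropy
\[
\mathcal H(\sigma)=\E\Big(\frac{K_\sigma}F\ln\frac{K_\sigma}F\Big)=\Lambda+\frac1F\int_Du_\sigma k_\sigma\ln k_\sigma .
\]
It satisfies $0\le\mathcal H\le\Lambda$. Both $u$ and $k\ln k$ vanish on $\partial D$, so Green's formula gives
\[
\mathcal H'(\sigma)=\frac1{2F}\int_Du_\sigma\frac{|\nabla k_\sigma|^2}{k_\sigma}.
\]
Let $\mathcal E(\sigma)=F^{-1}\int_Du_\sigma k_\sigma|g_\sigma|^2$, which is at most $F^{-1}\E\big(K_\sigma|g_\sigma(X_\sigma)|^2\big)$. We use the entropy inequality $\E(\xi\eta)\le\E(\xi\ln\xi)+\ln\E e^\eta$, valid for $\xi\ge0$ with $\E\xi=1$. Together with \eqref{mgfg} it gives
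\[
\frac{\kappa\sigma}2\mathcal E(\sigma)\le\mathcal H(\sigma)-\frac\delta2\ln(1-\kappa),\qquad0\le\kappa<1 .
\]

Put $\lambda=(y-1)/t$, $\omega(\sigma)=\sigma+1/\lambda$ and $\kappa=\sigma/\omega$. Then $1/(1-\kappa)=1+\lambda\sigma$. By the Schwarz inequality,
\[
\frac\sigma F\left|\int_Du\,g\cdot\nabla w\right|\le\sigma\sqrt{2\mathcal H'\mathcal E}\le\omega\mathcal H'+\frac{\sigma^2\mathcal E}{2\omega}\le(\omega\mathcal H)'+\frac\delta2\ln(1+\lambda\sigma).
\]
We integrate over $(0,t)$ and use $\omega(t)=ty/(y-1)$:
\[
\frac{t\mathcal R(t)}F\le\omega(t)\Big(\Lambda+\frac\delta2\ln y\Big)-\frac{\delta t}2=\frac{\delta t}2(y-1).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:left}
Let $D\subseteq M$ be open and $\P(\tau\le s)\ge1/2$. Then for $0<r\le1$,
\[
\P(\tau\le rs)\ge\exp\Big(-\delta I\big(e^{-5/\sqrt\delta}r\big)\Big).
\]
In particular, \eqref{main2} holds if $\P(\tau<\infty)>1/2$.
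\end{theorem}

\begin{proof}
The hypothesis is inherited by $D_n\subseteq D$, so let $D$ be regular. By \eqref{virial} and Lemma \ref{lem:R}, $-t\Lambda'=tf/F\le\frac\delta2(y-1)+2$. Since $\Lambda'=\frac\delta2(y-1)y'/y$, this means that
\[
0\le-\frac{ty'}y\le1+\frac{c}{y-1},\qquad c:=\frac4\delta .
\]
Let $\Psi(y)=\ln y+c\ln\frac y{y-1}$. Then $y\Psi'(y)=1-\frac c{y-1}$, and hence
\[
-t\frac{\dd}{\dd t}\Psi(y(t))\le1 .
\]
Put $y_0=1+4/\sqrt\delta$. Then
\[
\Psi(y_0)=\ln\Big(1+\frac4{\sqrt\delta}\Big)+\frac4\delta\ln\Big(1+\frac{\sqrt\delta}4\Big)\le\frac5{\sqrt\delta},\qquad
\delta I(1/y_0)\ge\frac{\delta(y_0-1)^2}{4y_0}\ge\frac45>\ln2 .
\]
The second estimate shows that $y(s)\le y_0$. If $y(rs)>y_0$, then $y(s_0)=y_0$ for some $s_0\in(rs,s]$, and
\[
\ln y(rs)\le\Psi(y(rs))\le\Psi(y_0)+\ln(1/r).
\]
So in all cases $y(rs)\le e^{5/\sqrt\delta}/r$, which is the assertion. To get \eqref{main2}, take $s=m$ and use Proposition \ref{prop:Bleft}.
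\end{proof}

\subsection{An upper bound for the density}

Inequalities \eqref{main1} and \eqref{main2} are not sharp within a relative distance of order $\delta^{-1/2}$ from the median. The second estimate of $\mathcal R$ covers this range. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

\begin{proposition}\label{prop:dens}
For every open $D\subseteq M$ and every $t>0$,
\[
tf(t)\le\sqrt{\delta/2}\;\varphi\big(\Phi^{-1}(F(t))\big)+2\delta^{1/4}.
\]
\end{proposition}

\begin{proof}
By Corollary \ref{cor:an} we may assume that $D$ is regular. Let $\mathrm{d}B$ denote the martingale part of $\mathrm{d}X$, and for $v\le t$ put
\[
N_v=\frac1t\int_0^v\sigma\,g_\sigma(X_\sigma)\cdot\mathrm{d}B_\sigma .
\]
By the last statement of Lemma \ref{lem:mgf},
\begin{equation}\label{bracket}
\E\Big(\langle N\rangle_t-\frac\delta2\Big)_+\le\frac1{t^2}\int_0^t2\sigma\,\E|G_\sigma(X_\sigma)|\dd\sigma\le\sqrt\delta .
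\end{equation}
In particular $N$ is a square integrable martingale. The martingale $K$ from the proof of Lemma \ref{lem:R} satisfies $\mathrm{d}K_\sigma=-\mathbf 1_{\{\sigma<\tau\}}\nabla w_\sigma(X_\sigma)\cdot\mathrm{d}B_\sigma$. Therefore $\mathcal R(t)=\E(N_t;\tau>t)$.

Let $\vartheta$ be the first time at which $\langle N\rangle$ reaches $\delta/2$, or $t$ if this does not happen. The variable $N_t-N_\vartheta$ is centred, and by \eqref{bracket} its variance is at most $\sqrt\delta$. So $\E(N_t-N_\vartheta;\tau>t)\le\frac12\delta^{1/4}$.

Let $\xi$ be a standard normal variable independent of $X$, and put
\[
W=N_\vartheta+\big(\delta/2-\langle N\rangle_\vartheta\big)^{1/2}\xi .
\]
For real $\lambda$ the martingale $\exp(i\lambda N+\lambda^2\langle N\rangle/2)$ is bounded up to $\vartheta$. It follows that $W$ is centred normal with variance $\delta/2$. Among events of a given probability, the integral of $W$ is largest on an event of the form $\{W>c\}$. Hence
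\[
\E(N_\vartheta;\tau>t)=\E(W;\tau>t)\le\sqrt{\delta/2}\;\varphi\big(\Phi^{-1}(F(t))\big).
\]
It remains to use \eqref{virial} and $\frac12\delta^{1/4}+2/e\le2\delta^{1/4}$.
\end{proof}

\subsection{Application to quantiles and to Brownian motion in $\R^d$}

By \cite{Ken80}, $\tau_\delta$ has the law of $\sum_nc_n\xi_n$. Here $\xi_n$ are independent standard exponential variables and $c_n=2\delta/j_{\nu,n}^2$, where $j_{\nu,n}$ are the positive zeros of the Bessel function $J_\nu$, $\nu=\delta/2-1$. We have $\sum_nc_n^2=2/(\delta+2)$, see the proof of \cite[Theorem 2.9]{BL21}. Also $c_1=O(1/\delta)$ as $\delta\to\infty$, since $j_{\nu,1}>\nu$.

So $(\tau_\delta-1)\sqrt{(\delta+2)/2}$ is asymptotically standard normal. As soon as $c_1^2\le\frac12\sum_nc_n^2$, concavity of the logarithm bounds the modulus of its characteristic function at $\lambda$ by $(1+\lambda^2/2)^{-1}$. By Fourier inversion its density converges to $\varphi$ uniformly. Consequently,
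\begin{equation}\label{llt}
\text{the density of }\sqrt{\delta/2}\,\ln\tau_\delta\text{ converges to }\varphi\text{ locally uniformly as }\delta\to\infty .
\end{equation}

Let $Q(\alpha)=\inf\{t:F(t)\ge\alpha\}\in(0,\infty]$, and define $Q_\delta$ in the same way for $\tau_\delta$.

\begin{theorem}\label{thm:quant}
For every $\varepsilon\in(0,1)$ there is $\delta_0(\varepsilon)$ with the following property. If $\delta\ge\delta_0(\varepsilon)$, $M$ satisfies \eqref{CD}, $D\subseteq M$ is open, $x\in D$ and $\P(\tau<\infty)>1/2$, then \eqref{main3} holds.
\end{theorem}

\begin{proof}
Let $Y(\alpha)=|\ln(Q(\alpha)/Q(1/2))|$, and define $Y_\delta$ in the same way. We may assume that $Q(\alpha)<\infty$.

Take $r=Q(\alpha)/m$ in \eqref{main1} or \eqref{main2}. This gives $Q_\delta(\alpha)\le\gamma r$ for $\alpha\ge1/2$ and $Q_\delta(\alpha)\ge r/\gamma$ for $\alpha\le1/2$. By \eqref{llt}, $\sqrt\delta\ln Q_\delta(1/2)\to0$. So for large $\delta$,
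\begin{equation}\label{far}
Y(\alpha)\ge Y_\delta(\alpha)-20/\sqrt\delta\quad\text{for all }\alpha .
\end{equation}
Fix $\eta\in(0,1/2)$ with $\sqrt2\,|\Phi^{-1}(\eta)|>20/\varepsilon$. By \eqref{llt} and monotonicity of $Q_\delta$, for large $\delta$ we have $Y_\delta(\alpha)\ge20/(\varepsilon\sqrt\delta)$ for all $\alpha\notin[\eta,1-\eta]$. For such $\alpha$ the assertion follows from \eqref{far}.

Now let $\alpha\in[\eta,1-\eta]$. Below, $o(1)$ depends only on $\eta$ and $\delta$. By Proposition \ref{prop:dens},
\[
t\frac{\dd}{\dd t}\Phi^{-1}(F(t))\le(1+o(1))\sqrt{\delta/2}\quad\text{whenever }F(t)\in[\eta,1-\eta].
\]
Integrating between $m$ and $Q(\alpha)$, we get $\sqrt{\delta/2}\,Y(\alpha)\ge(1-o(1))|\Phi^{-1}(\alpha)|$. By \eqref{llt}, the same derivative for $\tau_\delta$ equals $(1+o(1))\sqrt{\delta/2}$ in the corresponding range. Hence $\sqrt{\delta/2}\,Y_\delta(\alpha)\le(1+o(1))|\Phi^{-1}(\alpha)|$, which completes the proof.
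\end{proof}

\begin{corollary}\label{cor:ldp}
Let $M=\R^d$, and take the infima below over all open $D$ and $x\in D$ with $\P(\tau<\infty)>1/2$. Then
\begin{align*}
\lim_{d\to\infty}\frac1d\ln\inf\P(\tau>rm)&=-I(r)\quad\text{for }r>1,\\
\lim_{d\to\infty}\frac1d\ln\inf\P(\tau\le rm)&=-I(r)\quad\text{for }0<r<1.
\end{align*}
The same limits are obtained for balls centred at $x$.
\end{corollary}

\begin{proof}
The lower bounds follow from \eqref{main1} and \eqref{main2}, since $\gamma\to1$ and $I$ is continuous. For a ball centred at $x$, the variable $\tau/m$ has the law of $\tau_d/Q_d(1/2)$, and $Q_d(1/2)\to1$. Propositions \ref{prop:Bright} and \ref{prop:Bleft} give the upper bounds.
\end{proof}

\begin{remark}
The curvature assumption cannot be dropped. In the hyperbolic plane the distance from the starting point grows linearly, so exit times from large balls are arbitrarily concentrated although the dimension is fixed.

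We do not identify an exact extremal region in a fixed dimension, and it need not be a ball. In the plane, the inequality $\P(\tau>r\,\E\tau)\ge\P(\tau_2>r)$ for all $r\ge1$ would imply that the disc maximises $\lambda(D)\E\tau$. The equilateral triangle gives a larger value, see the discussion after \cite[Lemma 1.4]{Vog19}.
\end{remark}

\end{document}
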